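# A scenario approach for closed-loop control from one data set: a square-root law for finite input sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-loop guarantees for randomized Model Predictive Control of general nonlinear systems rely on new scenarios at every time step, so the data consumed grow linearly with the running time $T$. We determine how much data is needed in the worst case over systems with independent, identically distributed disturbances and $M$ admissible inputs, one of which is safe at each state. At each step, the state constraint must hold with probability $1-\epsilon$, and with probability $3/4$ the input must cost no more than the chance-constrained optimum at level $\epsilon/2$. We show that one data set of size $O(\sqrt T\ln M/\epsilon)$, reused at all steps, is sufficient. No convexity, stability or Vapnik–Chervonenkis assumption is needed. For $\epsilon\le 1/50$ and $T\ge(\log_2M/\epsilon)^2$, this size is also necessary up to a universal constant. The lower bound holds for a control-affine system with two states, even if the controller knows the model and measures all states and past disturbances. If the closed loop mixes uniformly in total variation, $T$ can be replaced by a multiple of the mixing time, and the guarantees hold at all times.

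## I. Introduction

Model Predictive Control (MPC) selects each input by solving an optimization problem at the measured state. When the dynamics are uncertain, enforcing the state constraints for every disturbance can be expensive, and one often asks only that they hold with high probability. The distribution of the disturbance is rarely known. Usually a finite record of its realizations is all that is available.

The scenario approach converts such a record into a decision, by imposing the constraint on the sampled realizations only. Its sample complexity is well understood for convex programs [1], [2], also when some samples are discarded [3]. For non-convex programs there are a-priori bounds from statistical learning theory [4] and a-posteriori bounds [5]. These results concern one program, specified before the samples are drawn.

Feedback produces a sequence of programs. Schildbach et al. [6] bounded the closed-loop violation probability of scenario MPC for linear systems. Grammatico et al. [7] developed a non-convex scenario approach and used it to obtain such a bound for arbitrary nonlinear control-affine systems. In both works, the number of scenarios per step is independent of the complexity of the dynamics. However, the scenarios must be new at each step.

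This requirement cannot simply be dropped. Once an input has been computed from the data, later states depend on the data, and so do the programs solved at those states. The available methods for a fixed data set avoid the difficulty in two ways. Some certify many state–input pairs at once [8], [9], which relies on structure such as linear dynamics. Others build an uncertainty set or a tube off-line and then act robustly [10]–[12], which in general gives no comparison with the chance-constrained optimum.

The purpose of this paper is to determine how many scenarios a closed loop needs in total, for dynamics as general as those in [7]. We consider a finite input set that contains a safe input at each state. Our contributions are the following.

- We give a scenario program with a randomized discarding budget. With $O(\sqrt T\ln M/\epsilon)$ scenarios, it meets the chance constraint at each of $T$ steps and competes with a chance-constrained optimum. At any given state, its input never costs more than that of the standard scenario program.
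- We prove a matching lower bound for $\epsilon\le1/50$ and $T\ge(\log_2M/\epsilon)^2$. It applies to every controller, including those that know the model and measure all states and past disturbances. Thus, in the worst case, the disturbances observed on-line cannot replace independent data.
- We obtain a high-confidence guarantee for the whole run, at the price of logarithmic factors. For uniformly mixing closed loops, we obtain a sample size independent of $T$.

Square-root laws are known in adaptive data analysis [13]–[16], and we use ideas from that field. Up to logarithmic factors, the sufficiency of $\sqrt T$ samples could be derived from its methods. Its lower bounds [17], [18] do not apply here, because they use an adversary that keeps secrets, whereas a known plant with measured state keeps none. Section IV-C gives a detailed account.

Section II states the problem, and Section III contains the main results. Section IV compares them with earlier work. Section V applies them to nonlinear MPC, and Section VI concludes. Appendix A gives a counterexample to plain reuse of the scenarios, and Appendix B contains the proofs.

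### Notation

We write $\mathbb Z[a,b]$ for the set of integers from $a$ to $b$, and $y_+:=\max\{y,0\}$. The symbols $\Pr$ and $\mathbb E$ refer to all sources of randomness, including the data. The Hellinger distance $d$ is defined by $d(P,Q)^2:=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is a metric, it does not increase when a common Markov kernel is applied, and $|\sqrt{P(A)}-\sqrt{Q(A)}|\le d(P,Q)$ for every event $A$.

## II. Technical background and problem statement

We consider the system

$$x_{t+1}=f(x_t,v_t)+g(x_t,v_t)u_t,\tag{1}$$

with state $x_t\in\mathcal S\subseteq\mathbb R^n$, given initial state $x_0$, and input $u_t\in\mathbb U\subset\mathbb R^m$. The disturbances $v_t\in\mathcal V\subseteq\mathbb R^p$ are independent and identically distributed (i.i.d.) with unknown law $\mathbb P$. For a state constraint set $\mathbb X$, let

$$B(x,u):=\{v\in\mathcal V\mid f(x,v)+g(x,v)u\notin\mathbb X\},\qquad V(x,u):=\mathbb P(B(x,u)).$$

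The cost of applying $u$ at $x$ is a known function $J(x,u)\in\mathbb R\cup\{\infty\}$. In MPC it is the predicted cost over the horizon (Section V). The chance-constrained optimum at level $\rho$ is

$$J^\star_\rho(x):=\min\{J(x,u)\mid u\in\mathbb U,\ V(x,u)\le\rho\}.\tag{2}$$

**Standing Assumption 1.** The sets $\mathcal S,\mathcal V,\mathbb X$ and the functions $f,g,J$ are Borel, and $\mathcal S$ is invariant under (1). The set $\mathbb U$ has $M\ge2$ elements. For every $x\in\mathcal S$ there is a *safe* input $u\in\mathbb U$, that is, one with $B(x,u)=\varnothing$. □

The safe input plays the role of the recursive feasibility assumed in [6], [7]. Ties in cost are broken by a fixed order on $\mathbb U$. Since $V$ is Borel by Fubini's theorem and $\mathbb U$ is finite, all the minimizers below are Borel.

*Remark 1.* Our upper bounds use only the sets $B(x,u)$ and the fact that $x_{t+1}$ is a function of $(x_t,u_t,v_t)$. They therefore cover dynamics that are not control-affine, and lists of $M$ inputs that depend on the state. If there is no safe input, one can add a fictitious input "report infeasibility", ranked last and with $B=\varnothing$. The bounds then apply to the violations that occur without a report. □

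The *data set* is $\omega=(v^{(1)},\dots,v^{(N)})$. It has law $\mathbb P^N$ and is independent of $v_0,v_1,\dots$

**Definition 1 (Admissible controller).** A *controller* selects $u_t$ as a measurable function of $\omega$, of $x_0,\dots,x_t$, of $v_0,\dots,v_{t-1}$, and of an independent random seed. It may depend on the model and the cost, but not on $\mathbb P$. It is *$(\epsilon,\rho,\beta)$-admissible for $T$ steps* if, for every $\mathbb P$ and every $t\in\mathbb Z[0,T-1]$,

$$\Pr(x_{t+1}\notin\mathbb X)\le\epsilon,\qquad \Pr\big(J(x_t,u_t)>J^\star_\rho(x_t)\big)\le\beta.\tag{3}$$

□

The second condition limits conservatism. Without it, one could always apply the safe input and use no data.

### A. Known results on scenario approximations in closed loop

Let $C(x,u):=|\{i\mid v^{(i)}\in B(x,u)\}|$ be the number of violated scenarios. The standard scenario program at state $x$ is

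$$\mathrm{SP}[x,\omega]:\quad\min_{u\in\mathbb U}\ J(x,u)\quad\text{sub. to: }\ C(x,u)=0.\tag{4}$$

Suppose that $x$ is independent of $\omega$. A union bound shows that the optimizer $u$ satisfies $\Pr(V(x,u)>\nu)\le Me^{-\nu N}$, and hence $\mathbb E V(x,u)\le\ln(eM)/N$. For convex programs with a continuous input, the corresponding bound is $m/(N+1)$ [6]. For non-convex costs, [7] certifies a convex hull of scenario solutions.

Since $\Pr(x_{t+1}\notin\mathbb X)=\mathbb EV(x_t,u_t)$, these results give closed-loop guarantees when $\omega$ is redrawn at every step. The total number of scenarios is then at least of order $T/\epsilon$.

Keeping the same $\omega$ in (4) does not reduce this number. Appendix A gives a system with $M=2$ for which doing so requires $N\ge T/(8\epsilon)$.

## III. Reusing one data set: upper and lower bounds

### A. Main results

We allow each input to violate a random number of scenarios. Fix $r\ge0$ and $\lambda\in(0,1/12]$. For each time $t$ and each $u\in\mathbb U$, draw an independent random variable $\xi_{t,u}\ge0$ with

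$$\Pr(\xi_{t,u}\ge y)=\operatorname{sech}^2(\lambda y),\qquad y\ge0.$$

The input $u_t$ is the optimizer of

$$\widetilde{\mathrm{SP}}[x_t,\omega]:\quad\min_{u\in\mathbb U}\ J(x_t,u)\quad\text{sub. to: }\ C(x_t,u)\le r+\xi_{t,u}.\tag{5}$$

The same data set is used at all times, and the past disturbances are not needed. Program (5) relaxes (4), so it is always feasible and its optimal value is never larger. Define

$$\bar c:=r+\frac{\ln(4eM)}{2\lambda},\qquad\eta:=6\lambda\sqrt T.\tag{6}$$

**Theorem 1.** *For every $\mathbb P$ and every $t\in\mathbb Z[0,T-1]$, the closed loop (1), (5) satisfies*

$$\Pr(x_{t+1}\notin\mathbb X)\le(1+\eta)^2\,\frac{\bar c}{N}.\tag{7}$$

*Moreover, for every $\rho\ge0$ with $N\rho<r$,*

$$\Pr\big(J(x_t,u_t)>J^\star_\rho(x_t)\big)\le\frac{\eta^2\,\bar c}{(\sqrt r-\sqrt{N\rho})^2}.\tag{8}$$

□

The constant $\bar c$ bounds the expected number of discarded scenarios, while $\eta$ accounts for the dependence of the state on the data. A smaller $\lambda$ increases the former and decreases the latter. For $r=0$, $T\ge4$ and $\lambda=1/(6\sqrt T)$, inequality (7) becomes

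$$\Pr(x_{t+1}\notin\mathbb X)\le\frac{12\sqrt T\,\ln(4eM)}{N}.\tag{9}$$

A positive $r$ lets the controller compete with the chance-constrained optimum.

**Corollary 1.** *Let $0\le\rho<\epsilon<1$, $\beta\in(0,1/4]$ and $\theta:=1-\sqrt{\rho/\epsilon}$. If*

$$N\ge\frac{20}{\theta^2\sqrt\beta}\cdot\frac{\sqrt T\,\ln(4eM)}{\epsilon},\tag{10}$$

*then (5), with $r=N\epsilon(1-\theta/2)^2$ and $\lambda=\theta\sqrt\beta/(12\sqrt T)$, is $(\epsilon,\rho,\beta)$-admissible for $T$ steps.* □

One might expect a better controller to exist. The model is known, so the effect of each input on all later programs can be predicted. The plant also delivers a new sample of $\mathbb P$ at every step, and for large $T$ these samples far outnumber those in (10). Our next result shows that, in the worst case, neither fact changes the order of the sample size.

**Theorem 2.** *For all integers $m,T\ge1$ there is a system (1) satisfying Standing Assumption 1, with two states, a scalar disturbance, polynomial $f$ and $g$, a box $\mathbb X$, $\mathbb U=\{0,1\}^m$ and a linear cost, that has the following property. If $0<\rho\le\epsilon\le1/50$ and $\beta\le1/4$, then every controller that is $(\epsilon,\rho,\beta)$-admissible for $T$ steps requires*

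$$N\ge\frac{1}{1200\,\ln(50\epsilon/\rho)}\ \min\left\{T,\ \frac{m\sqrt T}{450\,\epsilon}\right\}.\tag{11}$$

□

The proof uses only the time averages of the two conditions in (3). The bound depends on $\rho$ only logarithmically, so even a very conservative controller needs nearly as much data.

Let $N^\star(T,M,\epsilon)$ be the least $N$ for which every problem satisfying Standing Assumption 1, with at most $M$ inputs, has a controller that is $(\epsilon,\epsilon/2,1/4)$-admissible for $T$ steps.

**Corollary 2.** *There are universal constants $c_1,c_2>0$ such that, for all $M\ge2$, $\epsilon\in(0,1/50]$ and $T\ge(\log_2M/\epsilon)^2$,*

$$c_1\,\frac{\sqrt T\,\ln M}{\epsilon}\ \le\ N^\star(T,M,\epsilon)\ \le\ c_2\,\frac{\sqrt T\,\ln M}{\epsilon}.\tag{12}$$

□

*Remark 2.* The lower bound persists for the convex input set $[0,1]^m$. In the system of Theorem 2, append the last input to the state, and let the memory record its componentwise integer part. Rounding an input down then leaves the violations unchanged and does not increase the cost. Hence (11) also holds for a system with $m+2$ states whose scenario programs are linear programs. □

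### B. On guarantees with high confidence

The probability in (7) is averaged over the data set. Since the data are drawn only once, a guarantee that holds for nearly all data sets is also desirable.

**Theorem 3.** *Let $\epsilon,\beta\in(0,1)$, $k:=\lceil\ln(T/\beta)\rceil$, $q:=\ln(9/\epsilon)$ and $\Gamma:=\sqrt{qk(T+qk)}$. Let $\lambda=1/(12\Gamma)$ and $0\le r\le N\epsilon/18$. If*

$$N\ge\frac{108\,\Gamma}{\epsilon}\big(\ln(4M)+k\big),\tag{13}$$

*then, with probability at least $1-\beta$, the closed loop (1), (5) satisfies $V(x_t,u_t)\le\epsilon$ for all $t\in\mathbb Z[0,T-1]$ simultaneously.* □

### C. On unbounded running times

Corollary 1 holds for every initial state. It can therefore be applied on consecutive intervals of lengths $1,2,4,\dots$, with a new data set for each interval. Then (3) holds at all times, and the number of scenarios drawn up to time $t$ grows as $\sqrt t$.

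One data set is enough if the closed loop forgets its past.

**Assumption 1 (Uniform mixing).** There is an integer $\tau\ge1$ such that, for every data set of size $N-1$ and any two initial states in $\mathcal S$, the two laws of $x_\tau$ under (1), (5) are at total variation distance at most $1/4$. □

For example, suppose that the law of $f(x,v)+g(x,v)u$ dominates a fixed measure of mass $\alpha>0$ for all $x$ and $u$. Then Assumption 1 holds with $\tau=\lceil(\ln4)/\alpha\rceil$, for every choice of $N$, $r$ and $\lambda$.

**Theorem 4.** *Suppose that Assumption 1 holds for the law $\mathbb P$. Then (7) and (8), with $T$ replaced by $9\tau$ in (6), hold for all $t\ge0$.* □

In particular, the parameters of Corollary 1 with $T=9\tau$ give (3) at all times. The order $\sqrt\tau$ cannot be improved, because the system in Theorem 2 reaches a fixed state after $T+1$ steps under every controller.

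## IV. Discussion and comparisons

### A. Sampling and discarding

In [3], scenarios are discarded to lower the cost. The random part of the budget in (5) has another purpose: it limits the influence of each scenario on the trajectory. The proof uses the independence of the budgets across inputs as well as across times.

For $r=0$, the controller does not have to examine the whole data set at each step. Call a *trial* the following experiment: select each scenario independently with probability $1-e^{-2\lambda}$, and check that the input violates none of the selected ones. A trial succeeds with probability $y=e^{-2\lambda C(x,u)}$.

Run one trial. If it fails, run further trials until the next failure, and raise a flag if the number of successes in between is even. The flag is raised with probability

$$\frac{1-y}{1+y}=\tanh\big(\lambda C(x,u)\big),$$

and the expected number of trials is at most two. Rejecting $u$ when two independent runs both raise the flag reproduces (5) exactly.

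This takes at most $8\lambda N$ constraint evaluations per input on average. When the right-hand side of (9) equals $\epsilon$, this number is $16\ln(4eM)/\epsilon$, independently of $T$.

### B. Comparison with statistical learning and random-robust approaches

If the family $\{B(x,u)\}$ has a small Vapnik–Chervonenkis (VC) dimension, uniform bounds [4] give a sample size independent of $T$, as in [8]. They are then preferable for long runs. Theorem 1 applies also when this dimension is large, unknown or infinite. The system in Theorem 2 is artificial, and its VC dimension grows with $T$. It shows that any bound of smaller order than $\sqrt T$ must use some property of the dynamics.

The approach of [10] builds a set that contains a fraction $1-\epsilon$ of the disturbances, and requires robustness over that set. Whenever the robust programs are feasible, this gives the first condition in (3) at all times. By Theorem 2, no such construction with a sample size independent of $T$ can also give the second condition, with $\rho>0$, for all systems.

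### C. Comparison with adaptive data analysis

In adaptive data analysis, an analyst asks statistical questions, each chosen after seeing the previous answers. Here the plant takes the place of the analyst.

Program (5) is a variant of the noisy threshold tests used for holdout reuse by Dwork et al. [13]. Together with the stability theory of Bassily et al. [14], such tests give a dependence on $\sqrt T$ up to logarithmic factors. Summing leave-one-out divergences over the data follows Feldman and Steinke [15]. Subsampling as a source of stability was studied by Blanc [16], and analysts with fading memory by Zrnic and Hardt [19]. Charging only the accepted tests appears in Cohen and Lyu [20]. Our one-sided budget and Hellinger analysis give (7) without logarithms of $T$ or $1/\epsilon$, and keep (5) a relaxation of (4).

The closest lower bounds are those of Hardt and Ullman [17] and of Steinke and Ullman [18], who obtain the order $\sqrt T$ from interactive versions of the fingerprinting codes of Tardos [21]. From these works we take the idea of scoring each sample by its correlation with the answers, and disabling it when its score is large. Centering a score with a single reference sample is due to Dwork et al. [22].

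In [17], [18], the analyst knows the distribution and holds keys that are hidden from the algorithm. Elder [23] and Nissim, Stemmer and Tsfadia [24] drew attention to this asymmetry. Without it, they obtained lower bounds for restricted classes of algorithms, and for computationally bounded algorithms under cryptographic assumptions, respectively.

In Theorem 2, everything the plant knows is known to the controller, whose computing power is unlimited. The scoring is built into the law of the disturbance, and the reference samples are the disturbances that drive the plant. Because of these on-line samples, our model differs from those of [23], [24].

## V. Randomized Model Predictive Control of nonlinear control-affine systems

The randomized MPC problem of [7, Section V] uses scenarios for the cost, for the first-stage constraint and for the later constraints. Only the first-stage constraint enters the closed-loop violation bound. We keep this separation.

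Draw two independent data sets once: $\omega$ for the first stage, and a set $\omega'$ of disturbance sequences for the rest. Let $J(x,u)$ be the cost returned by a solver for the finite-horizon problem built on $\omega'$, with the first input fixed to $u$. Set $J(x,u)=\infty$ if the solver fails. The solver may be local, provided that its output is a Borel function of $(x,u,\omega')$.

Conditionally on $\omega'$, the function $J$ is fixed and independent of $\omega$. Hence Theorems 1 and 3 and Corollary 1 apply to the receding-horizon law (5), for any prediction horizon and any size of $\omega'$. Only the first input has to belong to a finite set. For a continuous actuator, a grid with $2^b$ levels per channel gives $\ln M=bm\ln2$. The violation bounds then hold as stated, and optimality is relative to the grid.

As an illustration, take $M=27$, $\epsilon=0.05$ and $T=10^8$. By (9), a data set of $1.4\cdot10^7$ scenarios is sufficient for the first stage. With new scenarios at each step, even the bound $1/(N+1)$ for scalar convex programs calls for $1.9\cdot10^9$ in total.

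## VI. Conclusion

We have studied chance-constrained control with i.i.d. disturbances and $M$ inputs, one of which is safe at each state. For small $\epsilon$ and long running times, the worst-case sample complexity is of order $\sqrt T\ln M/\epsilon$. It is attained by a scenario program with a random discarding budget. Knowledge of the model and measurement of the disturbances do not improve this order.

Our bounds do not match for $T$ much smaller than $(\log_2M/\epsilon)^2$, and their constants are far apart. We also leave open whether, for convex programs with continuous inputs, the order $\sqrt T$ can be achieved with no dependence on a grid.

## Appendix A. Counterexample to plain reuse of the scenarios

Let $T=2L$, $\mathbb U=\{0,1\}$, $J(x,u)=u$ and $\mathcal V=\mathbb Z[0,L]$. Each nonzero disturbance has probability $\chi/L$, where $\chi\in(0,1]$. The state is $(s,z,y)$, it starts at the origin, and the constraint is $y\le0$. The dynamics are

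$$s^+=s+1,\qquad z^+=z+\mathbf 1\{s<L\}\,2^s(1-u),\qquad y^+=\mathbf 1\{v\in S(s,z)\}\,(1-u).$$

For $s<L$, let $S(s,z):=\{s+1\}$. For $s\ge L$, let $S(s,z)$ be the set of those $l\in\mathbb Z[1,L]$ for which $2^{l-1}$ occurs in the binary expansion of $z$.

Program (4) selects $u=0$ exactly when $S(s,z)$ contains no scenario. After $L$ steps, $S(s,z)$ is therefore the set of nonzero values absent from $\omega$. From then on $u_t=0$, and

$$\Pr(x_{t+1}\notin\mathbb X)=\chi\,(1-\chi/L)^N\ge\chi\,(1-\chi N/L).$$

For $\epsilon\le1/2$ and $\chi=2\epsilon$, this exceeds $\epsilon$ unless $N\ge T/(8\epsilon)$. For $\chi=1$ and fixed $N$, it tends to one as $L$ grows. Yet each of these programs has at most one support constraint.

## Appendix B. Proofs

### Preliminary lemmas

The first lemma is a known subadditivity property [25], [26]. We include a proof for completeness.

**Lemma 1.** *Let $P$ and $Q$ be two laws of a sequence $(Y_1,\dots,Y_K)$, with conditional densities $p_s$ and $q_s$ with respect to common kernels. Let $d_s$ be the Hellinger distance between the two conditional laws of $Y_s$ given the past. Then*

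$$d(P,Q)^2\le\tfrac{15}{2}\,\Sigma,\qquad\text{where }\ \Sigma:=\mathbb E_P\sum_{s=1}^Kd_s^2.$$

*Proof.* All expectations are under $P$. Let $G_s:=\prod_{l\le s}\sqrt{q_l/p_l}$, with $G_0=1$. Given the past, $G_s$ has mean $G_{s-1}(1-d_s^2/2)$, and $G_s^2$ has mean at most $G_{s-1}^2$. Also, $d(P,Q)^2=2(1-\mathbb EG_K)$.

Let $\sigma$ be the first $s$ with $G_s\ge3$, or $K$ if there is none. Since $\mathbb EG_\sigma^2\le1$,

$$\mathbb E(G_\sigma-1)^2\le2(1-\mathbb EG_\sigma)=\mathbb E\sum_{s\le\sigma}G_{s-1}d_s^2\le3\Sigma.$$

For $y\ge3$ we have $y\le\frac34(y-1)^2$. Hence

$$\mathbb E(G_\sigma-G_K)\le\mathbb E\big[G_\sigma\mathbf 1\{G_\sigma\ge3\}\big]\le\tfrac94\Sigma.$$

Therefore $d(P,Q)^2=2(1-\mathbb EG_\sigma)+2\,\mathbb E(G_\sigma-G_K)\le3\Sigma+\frac92\Sigma$. ∎

Program (5) can be solved by testing the inputs in order of increasing cost, and stopping at the first acceptance. An input that violates $c$ scenarios is accepted with probability

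$$\pi(c):=\operatorname{sech}^2\big(\lambda(c-r)_+\big).$$

The curve $y\mapsto(\operatorname{sech}y,\tanh y)$ lies on the unit circle and has speed $\operatorname{sech}y$, which decreases for $y\ge0$. Moreover, $\cosh(y+a)\le e^a\cosh y$ for $a\ge0$. It follows that, for $c-k\le c'\le c$,

$$\pi(c)\le\pi(c')\le e^{2k\lambda}\pi(c),\qquad d\big(\mathrm{Ber}(\pi(c)),\mathrm{Ber}(\pi(c'))\big)^2\le k^2\lambda^2e^{2k\lambda}\,\pi(c),\tag{14}$$

where $\mathrm{Ber}$ denotes the Bernoulli law. We also have

$$C(x_t,u_t)\le r+\max_u\xi_{t,u},\qquad\Pr\big(\max_u\xi_{t,u}\ge y\big)\le\min\{1,\,4Me^{-2\lambda y}\}.\tag{15}$$

Integrating over $y$ gives $\mathbb E[C(x_t,u_t)\mid\omega,x_t]\le\bar c$.

Below, $\omega\setminus i$ denotes the data set without its $i$-th scenario. The parameters $r$ and $\lambda$ stay fixed when scenarios are removed or added.

**Lemma 2.** *Fix a data set $\omega$ and a law for the initial state. Let $P_\omega$ be the law of $(x_0,u_0,\dots,u_{\ell-1},x_\ell)$ under (1), (5). Let $P_{\omega\setminus i}$ be the corresponding law with the same initial law and data $\omega\setminus i$. Then*

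$$\sum_{i=1}^Nd(P_\omega,P_{\omega\setminus i})^2\le D_\ell^2,\qquad\text{where }\ D_\ell:=3\lambda\sqrt{\ell\,\bar c}.$$

*Proof.* The trajectory is a function of the sequence formed by the initial state, the outcomes of the tests and the disturbances. Pad each time step with dummy outcomes, so that it contains $M$ tests, and apply Lemma 1 to this sequence.

The conditional laws under $\omega$ and $\omega\setminus i$ differ only at tests of pairs $(x,u)$ with $v^{(i)}\in B(x,u)$. At a given test there are $C(x,u)$ such indices $i$. By (14), their squared distances add up to at most

$$\lambda^2e^{2\lambda}\,C(x,u)\,\pi(C(x,u)).$$

Under $\omega$, the factor $\pi(C(x,u))$ is the conditional probability that the test is accepted. Exactly one test is accepted at each time $s$. Hence the expected sum over the tests performed at time $s$ is at most $\lambda^2e^{2\lambda}\,\mathbb E[C(x_s,u_s)\mid\omega]\le\lambda^2e^{2\lambda}\bar c$.

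Summing over $s$, and using $\frac{15}2e^{2\lambda}\le9$ for $\lambda\le1/12$, concludes the proof. ∎

**Lemma 3.** *Let $\mu_\omega$ be the law of $z=(x_t,u_t)$ given the data set $\omega$. Suppose that $\sum_id(\mu_\omega,\mu_{\omega\setminus i})^2\le D^2$ for all $\omega\in\mathcal V^N$. Then every jointly measurable family of sets $A(z)\subseteq\mathcal V$ satisfies*

$$\Big|\sqrt{N\,\mathbb E\,\mathbb P(A(z))}-\sqrt{\mathbb E\,|\{i\mid v^{(i)}\in A(z)\}|}\Big|\le2D.$$

*Proof.* Let $\omega^i$ be $\omega$ with $v^{(i)}$ replaced by an independent copy. Define

$$a_i:=\mu_\omega\{z\mid v^{(i)}\in A(z)\},\qquad b_i:=\mu_{\omega^i}\{z\mid v^{(i)}\in A(z)\}.$$

Then $\mathbb E\sum_ia_i=\mathbb E|\{i\mid v^{(i)}\in A(z)\}|$. Since $v^{(i)}$ is independent of $\omega^i$, we also have $\mathbb E\sum_ib_i=N\,\mathbb E\,\mathbb P(A(z))$. Moreover,

$$|\sqrt{a_i}-\sqrt{b_i}|\le d(\mu_\omega,\mu_{\omega\setminus i})+d(\mu_{\omega^i},\mu_{\omega\setminus i}).$$

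The two terms on the right have the same law. The claim follows from the triangle inequality for the norm $(\mathbb E\sum_iX_i^2)^{1/2}$. ∎

### Proof of Theorem 1

By Lemma 2, we can apply Lemma 3 with $D=D_T$, for which $2D=\eta\sqrt{\bar c}$. The choice $A(x,u)=B(x,u)$ gives

$$\sqrt{N\,\mathbb EV(x_t,u_t)}\le\sqrt{\bar c}+\eta\sqrt{\bar c}.$$

This is (7), because $v_t$ is independent of $(x_t,u_t)$.

Next, let $u^\star(x)$ attain (2). Set $A(x,u):=B(x,u^\star(x))$ if $J(x,u)>J^\star_\rho(x)$, and $A(x,u):=\varnothing$ otherwise. Let $p_t$ be the probability in (8). Then $\mathbb E\,\mathbb P(A(z))\le\rho\,p_t$.

On the event in (8), the input $u^\star(x_t)$ is infeasible for (5), so it violates more than $r$ scenarios. Lemma 3 therefore gives

$$\sqrt{r\,p_t}\le\sqrt{N\rho\,p_t}+\eta\sqrt{\bar c},$$

which is (8). ∎

### Proof of Corollary 1

We have $\lambda\le1/12$ and $\eta=\theta\sqrt\beta/2\le\theta/4$. By (10),

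$$\bar c-r=\frac{6\sqrt T\ln(4eM)}{\theta\sqrt\beta}\le\frac{3}{10}\,\theta N\epsilon\le N\epsilon\big[(1-\theta/4)^2-(1-\theta/2)^2\big].$$

Thus $\bar c\le N\epsilon(1-\theta/4)^2$, and the right-hand side of (7) is at most $\epsilon$. Since $\sqrt r-\sqrt{N\rho}=\frac\theta2\sqrt{N\epsilon}$, the right-hand side of (8) is at most $4\eta^2/\theta^2=\beta$. ∎

### Proof of Theorem 2

The system will record its own history, and each history will pose a new estimation problem. A scenario will carry information on this problem only as long as it has not been too strongly correlated with the past inputs. Each scenario can thus absorb a correlation of order $\sqrt T$, while an admissible controller produces a total correlation of order $mT$.

Set

$$\kappa:=50\epsilon/m,\qquad\Lambda:=\ln(50\epsilon/\rho),\qquad R:=\lceil8\sqrt T\rceil.$$

Let $W\ge100T$ be an integer, to be chosen depending only on $m$ and $T$. The components of an input are denoted by $u^1,\dots,u^m$.

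**Step 1: the system.** A *record of order $s$* consists of a *type* $k\in\mathbb Z[0,m]$, a *name* $j\in\mathbb Z[1,W]$, a *label* $w\in\mathbb Z[1,W]$, and $s+1$ bits. A *node of depth* $t\in\mathbb Z[0,T-1]$ is a sequence

$$h=(a_0,e_0,\dots,a_{t-1},e_{t-1}),$$

where $a_s\in\{0,1\}^m$ and $e_s$ is a record of order $s$. Its prefix of depth $s$ is denoted by $h|_s$. The set of nodes is finite.

A disturbance is a tuple $v=(k,j,w,b)$, made of a type, a name, a label and a table $b$ that assigns a bit to every node. Its record at a node $h$ of depth $t$ is

$$e(h,v):=\big(k,j,w,\,b(h|_0),\dots,b(h|_t)\big).$$

Number the pairs $(h,e)$ by distinct positive integers $\iota(h,e)$. Give the empty node the code $0$, and the node $(h,a,e)$ the code $2^m\iota(h,e)+\sum_l2^{l-1}a^l$.

The state is $x=(z,y)$, where $z$ is a code or $-1$, and $y\in\{0,1\}$. The initial state is $(0,0)$. If $z$ is the code of $h$, then

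$$z^+=2^m\iota(h,e(h,v))+\sum_{l=1}^m2^{l-1}u^l,\qquad y^+=b(h)\,(1-u^k),$$

except that $z^+=-1$ if $h$ has depth $T-1$, and $y^+=0$ if $k=0$. If $z=-1$, then $x^+=(-1,0)$.

Let $\mathbb X:=[-1,z_{\max}]\times[-1,0]$, where $z_{\max}$ is the largest code, and let $J(x,u):=\sum_lu^l$. The dynamics are affine in $u$, and the input $(1,\dots,1)$ is safe. There are finitely many states and disturbances. We can therefore identify $\mathcal V$ with a subset of $\mathbb R$, and take $f$ and $g$ polynomial by interpolation.

We denote by $H_t$ the node visited at time $t$.

**Step 2: the distributions.** We define, by induction on the depth $t$ of $h$, when a disturbance $v=(k,j,w,b)$ is *active* at $h$. The definition depends on $v$ only through $k$, $j$ and the bits of $v$ at the strict prefixes of $h$.

Disturbances of type $0$ are never active. Let $k\ge1$. For $s<t$, let $\nu(s)$ be the first index $s'\ge s$ such that $e_{s'}$ has type $k$, or $\infty$ if there is none.

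Let $A_s$ be the indicator that $v$ is active at $h|_s$, and let $b_s:=b(h|_s)$. If $\nu(s)<t$, let $A'_s$ and $b'_s$ be the same quantities for the disturbance recorded in $e_{\nu(s)}$. They are determined by $h$, because $\nu(s)\ge s$. The *score* of $v$ at $h$ is

$$Z(v,h):=\sum_{s:\ \nu(s)<\min\{t,\,s+R\}}A_s\,A'_s\,a_s^k\,(b_s-b'_s).\tag{16}$$

The disturbance $v$ is active at $h$ if the following three conditions hold:

- it is active at all strict prefixes of $h$;
- its name appears in none of the records of $h$;
- $Z(v,h)<R$.

Given real numbers $\psi=(\psi_k(h))$, one for each node $h$ and each $k\in\mathbb Z[1,m]$, let

$$p_k(h):=\frac1{1+e^{-\psi_k(h)}}.$$

The law $\mathbb P_\psi$ is defined as follows. The type, the name and the label are independent. Each nonzero type has probability $\kappa$, and the name and the label are uniform. For type $0$, the table is zero. For type $k\ge1$, draw independent *raw bits* $\tilde b(h)\sim\mathrm{Ber}(p_k(h))$. Then, in order of depth, set $b(h):=\tilde b(h)$ if $v$ is active at $h$, and $b(h):=0$ otherwise.

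Let $\alpha_k(h)$ be the probability that a disturbance of type $k$ is active at $h$. It depends on $\psi$ only through the values at the strict prefixes of $h$. At node $h$, the violation probability is

$$V(x,u)=\kappa\sum_{k=1}^m\alpha_k(h)\,p_k(h)\,(1-u^k).\tag{17}$$

Finally, draw the numbers $\psi_k(h)$ independently with density

$$\varphi(\psi):=\frac1{25\Lambda}\exp\left(-\frac{\operatorname{dist}(\psi,[-\Lambda,0])}{12\Lambda}\right).$$

Let $I^+_k(h):=\mathbf 1\{\psi_k(h)>0\}$ and $I^-_k(h):=\mathbf 1\{\psi_k(h)<-\Lambda\}$. Both have mean $0.48$.

From now on, the controller is a fixed admissible one, and expectations include $\psi$. We write $\langle\cdot\rangle$ for the expectation, averaged over $t\in\mathbb Z[0,T-1]$ and $k\in\mathbb Z[1,m]$, of a quantity evaluated at $H_t$ and coordinate $k$. For instance,

$$\langle\alpha u\rangle=\frac1{mT}\sum_{t,k}\mathbb E\big[\alpha_k(H_t)\,u_t^k\big].$$

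**Step 3: the controller cannot steer towards easy nodes.** Split the nodes of positive depth into groups of $W$ nodes that differ only in their last label. For fixed $m$ and $T$, the number of groups is polynomial in $W$.

By Hoeffding's inequality and a union bound, the following event has probability tending to one as $W\to\infty$: in every group and for every $k$, both $I^+_k$ and $I^-_k$ have average at least $0.475$.

The last label of $H_t$ is the label of $v_{t-1}$. It is uniform, and independent of $\psi$ and of the rest of $H_t$. At the empty node, both means equal $0.48$. We can thus fix $W$, depending only on $m$ and $T$, so that

$$\langle I^+\rangle\ge0.47,\qquad\langle I^-\rangle\ge0.47.\tag{18}$$

**Step 4: a new disturbance is usually active.** Along the closed loop, compute $\nu(s)$ from the infinite sequence $v_0,v_1,\dots$ For a disturbance $v$ of type $k\ge1$ and $s\in\mathbb Z[0,T-1]$, let

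$$\Delta_s(v):=\mathbf 1\{\nu(s)<s+R\}\,A_s\,A'_s\,u_s^k\,(b_s-b'_s).$$

Here $A_s,b_s$ refer to $v$, and $A'_s,b'_s$ refer to $v_{\nu(s)}$, all at the node $H_s$. Since $\nu$ is non-decreasing, $Z(v,H_t)$ is a partial sum of $\Delta_0(v),\Delta_1(v),\dots$

Let $v$ be an additional draw from $\mathbb P_\psi$ conditioned to have type $k$, independent of the closed loop given $\psi$. Let $\mathcal G_s$ be generated by:

- $\psi$, $\omega$, the seed, and all types, names and labels;
- all the raw bits of $v_0,\dots,v_{s-1}$;
- the raw bits of $v,v_s,v_{s+1},\dots$ at the nodes $H_0,\dots,H_{s-1}$.

Then $H_s,u_s,\nu(s),A_s,A'_s$ are $\mathcal G_s$-measurable. Given $\mathcal G_s$, the raw bits of $v$ and of $v_{\nu(s)}$ at $H_s$ are independent, and both have law $\mathrm{Ber}(p_k(H_s))$.

Hence the $\Delta_s(v)$ are martingale differences with variance at most $1/2$. By Kolmogorov's inequality, some partial sum reaches $R$ with probability at most $T/(2R^2)\le1/128$. The name of $v$ appears in the history with probability at most $T/W\le1/100$. Therefore

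$$\langle1-\alpha\rangle\le0.02.\tag{19}$$

**Step 5: consequences of admissibility.** If $I^+_k(h)=1$, then $p_k(h)\ge1/2$. Since $m\kappa=50\epsilon$, the first condition in (3) and (17) give $\langle\alpha(1-u)I^+\rangle\le0.04$. With (18) and (19), we obtain

$$\langle\alpha uI^+\rangle\ge0.47-0.02-0.04=0.41.$$

If $I^-_k(h)=1$, then $p_k(h)\le e^{-\Lambda}$. By (17), the input with components $1-I^-_k(h)$ has violation probability at most $m\kappa e^{-\Lambda}=\rho$. The second condition in (3) thus gives

$$\langle u\rangle\le1-\langle I^-\rangle+\beta\le0.78.$$

Since $\alpha u(I^++I^-)\le u$, we conclude that

$$\langle\alpha u\,(I^+-I^-)\rangle\ge2\langle\alpha uI^+\rangle-\langle u\rangle\ge\tfrac1{25}.\tag{20}$$

**Step 6: the total score of the data set is large.** Define

$$S:=\sum_i\sum_{t=0}^{T-1}\Delta_t(v^{(i)}),$$

where $i$ runs over the scenarios of nonzero type. For a node $h$, let

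$$Y_k(h):=\sum_i\big(b^{(i)}(h)-p_k(h)\big),$$

where $i$ runs over the scenarios of type $k$ that are active at $h$.

Condition on $\psi$, $\omega$, the seed and $v_0,\dots,v_{t-1}$. For each $k\ge1$, the event $\nu(t)<t+R$ has probability $\gamma:=1-(1-\kappa)^R$. On this event, $v_{\nu(t)}$ is a new draw of type $k$. So $A'_t$ has mean $\alpha_k(H_t)$, and $A'_tb'_t$ has mean $\alpha_k(H_t)p_k(H_t)$. It follows that

$$\mathbb ES=\gamma\sum_{t,k}\mathbb E\big[\alpha_k(H_t)\,u^k_t\,Y_k(H_t)\big].\tag{21}$$

Now fix $k$ and a node $h$ of depth $t$. Condition on the seed and on all entries of $\psi$ other than $\psi_k(h)$. This fixes $\alpha_k(h)$. Hence

$$F:=\mathbf 1\{H_t=h\}\,\alpha_k(h)\,u_t^k$$

is a fixed function of $(\omega,v_0,\dots,v_{t-1})$, which ranges over a finite set.

If $H_t=h$, the names of $v_0,\dots,v_{t-1}$ appear in $h$, so these disturbances are inactive at $h$. The probability of any outcome with $H_t=h$ therefore depends on $\psi_k(h)$ only through the factor

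$$\prod_ip_k(h)^{b^{(i)}(h)}\big(1-p_k(h)\big)^{1-b^{(i)}(h)},$$

taken over the same scenarios as in $Y_k(h)$. The logarithmic derivative of this factor with respect to $\psi_k(h)$ is $Y_k(h)$.

Consequently, the derivative of $\mathbb E[F\mid\psi_k(h)]$ is $\mathbb E[F\,Y_k(h)\mid\psi_k(h)]$, and both functions are bounded. The density $\varphi$ is Lipschitz, vanishes at infinity, and satisfies $-\varphi'=\varphi\,(I^+-I^-)/(12\Lambda)$ almost everywhere. Integration by parts gives

$$\mathbb E[F\,Y_k(h)]=\frac1{12\Lambda}\,\mathbb E\big[F\,(I^+_k(h)-I^-_k(h))\big].$$

This identity holds however the controller has used the data, including the entries at nodes not yet visited. Summing over $h$, $t$ and $k$, and using (20) and (21), we obtain

$$\mathbb ES=\frac{\gamma mT}{12\Lambda}\,\langle\alpha u\,(I^+-I^-)\rangle\ge\frac{\gamma mT}{300\Lambda}.\tag{22}$$

**Step 7: the score of each scenario is small.** A scenario $v$ of nonzero type is active at $H_0$. Let $t\le T-1$ be the last time at which it is active, and split $\sum_s\Delta_s(v)$ into three parts.

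- The terms with $s>t$ vanish.
- The terms with $\nu(s)<t$ add up to $Z(v,H_t)<R$.
- Every other nonzero term has $s\le t\le\nu(s)<s+R$. There are at most $R$ such terms, and each is at most one.

Thus $\sum_s\Delta_s(v)\le2R$. The expected number of scenarios of nonzero type is $m\kappa N$, so $\mathbb ES\le2Rm\kappa N$. Comparing with (22), and using $\gamma\ge\frac12\min\{1,\kappa R\}$, we find

$$N\ge\frac{\gamma T}{600\,\Lambda\,\kappa R}\ge\frac1{1200\,\Lambda}\min\left\{T,\ \frac T{\kappa R}\right\}.$$

Since $\kappa R\le450\,\epsilon\sqrt T/m$, this proves (11). ∎

### Proof of Corollary 2

The upper bound follows from Corollary 1 and $\ln(4eM)\le5\ln M$. For the lower bound, apply Theorem 2 with $m=\lfloor\log_2M\rfloor$ and $\rho=\epsilon/2$. The assumption on $T$ gives $T\ge m\sqrt T/\epsilon$, so the minimum in (11) is attained by its second term. ∎

### Proof of Theorem 3

Extend $\omega$ to a data set $\omega^+$ by adding $k$ independent scenarios. Note that $q\ge2$, $qk\lambda\le1/12$ and $18qk\lambda^2T\le1/8$.

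Fix the data and a state. Let $P$ and $Q$ be the laws of the optimizer of (5) under $\omega^+$ and $\omega$, respectively. Removing scenarios can only decrease each rejection probability. By (14), it increases each acceptance probability by a factor of at most $e^{2k\lambda}$. Hence $L:=dQ/dP$ exists, and $L\le e^{2k\lambda}$.

Exactly one test is accepted, so Lemma 1 and (14) give $d(P,Q)^2\le\frac{15}2k^2\lambda^2e^{2k\lambda}$. Therefore

$$\mathbb E_P(L-1)^2\le4e^{2k\lambda}\,d(P,Q)^2\le30\,k^2\lambda^2e^{4k\lambda}.$$

By Taylor's formula, $L^q\le1+q(L-1)+\frac12q^2e^{2k\lambda(q-2)}(L-1)^2$. Taking expectations,

$$\mathbb E_PL^q\le1+15q^2k^2\lambda^2e^{2qk\lambda}\le\exp(18q^2k^2\lambda^2).$$

The likelihood ratio of a trajectory up to a time $t<T$ is a product of at most $T$ such ratios. By successive conditioning, its $L^q$ norm under $\omega^+$ is at most $\exp(18qk^2\lambda^2T)\le e^{k/8}$.

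Let $E$ be the event that all $k$ additional scenarios belong to $B(x_t,u_t)$. If the controller uses $\omega$, the probability of $E$ is $\mathbb E[V(x_t,u_t)^k]$.

If it uses $\omega^+$, exchangeability bounds this probability by $\mathbb E[(C^+/(N+k))^k]$, where $C^+$ counts the violated scenarios of $\omega^+$. By (15), $C^+$ is stochastically dominated by $r+(\ln(4M)+X)/(2\lambda)$, where $X$ is a standard exponential variable. Since $(\mathbb EX^k)^{1/k}\le k$, condition (13) gives

$$\big(\mathbb E[(C^+)^k]\big)^{1/k}\le r+6\Gamma\big(\ln(4M)+k\big)\le N\epsilon/9.$$

Hölder's inequality, applied jointly over the data and the trajectory, now yields

$$\mathbb E[V(x_t,u_t)^k]\le e^{k/8}\,(\epsilon/9)^{k(1-1/q)}=\big(e^{9/8}\epsilon/9\big)^k\le(\epsilon/e)^k.$$

By Markov's inequality, $\Pr(V(x_t,u_t)>\epsilon)\le e^{-k}\le\beta/T$. A union bound over $t$ concludes the proof. ∎

### Proof of Theorem 4

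We use the following contraction property [27]. If any two rows of a Markov kernel $K$ are at total variation distance at most $a$, then $d(\mu K,\mu'K)^2\le a\,d(\mu,\mu')^2$ for all probability measures $\mu$ and $\mu'$.

Fix $\omega$. Let $\mu_t$ and $\mu_t^i$ be the laws of $x_t$ under $\omega$ and $\omega\setminus i$, and let $K$ and $K^i$ be the corresponding $\tau$-step kernels. By Assumption 1,

$$d(\mu_tK,\mu_t^iK^i)\le d(\mu_tK,\mu_tK^i)+\tfrac12\,d(\mu_t,\mu_t^i).$$

Set $\delta_t:=\big(\sum_id(\mu_t,\mu_t^i)^2\big)^{1/2}$. Lemma 2, applied with the initial law $\mu_t$, gives $\delta_{t+\tau}\le D_\tau+\delta_t/2$. It also gives $\delta_t\le D_\tau$ for $t\le\tau$. Hence $\delta_t\le2D_\tau$ for all $t$.

For the pair $(x_t,u_t)$, the triangle inequality and Lemma 2 with $\ell=1$ bound the corresponding quantity by

$$\delta_t+D_1\le3D_\tau=D_{9\tau}.$$

Lemma 3 thus applies at all times with $D=D_{9\tau}$. The rest of the proof is that of Theorem 1. ∎
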